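\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\err}{\operatorname{err}}
\allowdisplaybreaks

\begin{document}

\title{Individual-Specific Projective Resampling: Minimax Exponents for H\"older Regression from a Few Linear Measurements per Subject}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel imputation with many covariates is sometimes based on a few random projections. In this article, we determine how much information must be lost when each training subject is seen through only $B$ linear measurements, chosen independently of the data and allowed to differ between subjects. The response is bounded, the regression function is H\"older of order $s\le1$, the covariates have covering dimension $D\ge2s$ at scales above $n^{-1/D}$, and the test subject is fully observed. When the number of covariates is at least a constant multiple of $\log n$, the minimax prediction error over all such designs and all estimators is $n^{-2s/\Lambda+o(1)}$. The function $\Lambda$ is explicit and has transitions at $B=D$, $B=2D$ and $B=D+D^2/(2s)$. One measurement per subject only doubles the effective dimension. The complete-data exponent is attained if and only if $B\ge D+D^2/(2s)$. For every fixed $B$, using the same directions for all subjects is polynomially worse.
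\end{abstract}

\section{Introduction}

To replace a missing covariate by its conditional mean, one has to regress it on all the observed covariates. Zhan et al.\ (2022)\cite{Zhan} do this by kernel smoothing in their PRIME method for the additive partially linear model. Like Lin et al.\ (2021)\cite{Lin}, they allow the missing pattern to vary across subjects. To ease the curse of dimensionality they propose projective resampling, in which the donors are compared with the recipient along $B$ random directions only. They argue that this limits the loss of information, but they do not quantify the loss. Their two themes together lead to a basic question. If each subject contributes $B$ linear measurements, and the measurements may be individual-specific, how accurately can a regression function be estimated?

With complete data the rate is $n^{-2s/(2s+D)}$, where $s$ is the smoothness and $D$ is the intrinsic dimension \cite{KP,Kpotufe}. The closest work on projected data uses one projection for the whole sample. The lemma of Johnson and Lindenstrauss (1984)\cite{JL} preserves all distances in the sample with $O(\log n)$ directions. Kab\'an (2015)\cite{Kaban} and Reeve and Brown (2017)\cite{RB} analysed nearest neighbour classifiers after a projection with enough directions to preserve distances on the support. Bara\'nski et al.\ (2023)\cite{BGS} showed that a typical projection of a set of box dimension $D$ onto $B>D$ directions is almost everywhere invertible, with any pointwise H\"older exponent below $1-D/B$, and that this exponent is sharp.

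Individual-specific measurements have mainly been studied for parametric targets. Azizyan et al.\ (2018)\cite{AKS} showed that one independent projection per subject suffices to estimate a covariance matrix, while a common projection does not. With $m$ covariates their effective sample size is $nB^2/m^2$. Linear and logistic regression from partially observed records are treated in \cite{CSS,Risebrow,Ray}. These results do not determine the nonparametric rate.

In this study, we find the minimax exponent for every $B$, optimizing over the estimator and over all non-adaptive linear designs. Let $s\le1$, $D\ge2s$ and $B^*=D+D^2/(2s)$. Under the assumptions of Section 3, and for $m$ at least a constant multiple of $\log n$, the minimax prediction error is $n^{-2s/\Lambda+o(1)}$, where
\begin{equation}\label{Lambda}
\Lambda=\begin{cases}
2D+2s, & B\le D,\\
2D+2s\,(2-B/D), & D\le B\le 2D,\\
BD/(B-D), & 2D\le B\le B^*,\\
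D+2s, & B\ge B^*.
\end{cases}
\end{equation}
Table \ref{tab} gives an example.

\begin{table}[h]
\centering
\caption{Exponent $a$ in the rate $n^{-a+o(1)}$ for $s=1$ and $D=4$. With complete data, $a=1/3$.\label{tab}}
\begin{tabular}{l|cccccc}
\hline
$B$ & 1 & 4 & 6 & 8 & 10 & 12\\
\hline
Best design & $1/5$ & $1/5$ & $2/9$ & $1/4$ & $3/10$ & $1/3$\\
Common directions (at most) & $0$ & $0$ & $1/7$ & $1/5$ & $3/13$ & $1/4$\\
\hline
\end{tabular}
\end{table}

In this setting, formula (\ref{Lambda}) has three consequences. First, a single measurement per subject already gives the exponent of a complete-data problem of dimension $2D$, however many covariates there are. Second, a number of measurements depending on neither $n$ nor $m$ gives the complete-data exponent, and the smallest such number is $\lceil B^*\rceil$. Third, the directions have to vary across subjects. Common directions, as used in PRIME, give a strictly worse exponent for every $B$.

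Section 2 describes the design and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. All proofs are given in the supporting information at the end.

\section{Individual-specific projective resampling}

\subsection{Model and design}

Let $(U_i,Y_i)$, $i=0,1,\dots,n$, be copies of $(U,Y)\in\R^m\times\R$, and let $f(u)=E(Y\mid U=u)$. In the imputation problem, subject $0$ is the recipient, $U$ collects the covariates observed for the recipient, and $Y$ is a missing covariate or one of its spline basis functions.

A \emph{design} is a possibly random sequence of $B\times m$ matrices $V_1,\dots,V_n$. An estimator $\hat f$ may use the design, the random numbers that generated it, the vector $U_0$ and the records $(V_iU_i,Y_i)$, $i=1,\dots,n$. Its prediction error is
\[
\mathrm{PE}=E\{\hat f-f(U_0)\}^2 .
\]
The design is \emph{common} if $V_1=\dots=V_n$.

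Write $L=\log n$, $\delta=n^{-1/D}$, and $\Ball(a,\ell)$ for the closed ball with centre $a$ and radius $\ell$. We use the design
\begin{equation}\label{design}
V_i=G_i\Pi .
\end{equation}
Here $\Pi$ is an $m_0\times m$ matrix with $N(0,1/m_0)$ entries, $m_0=\lceil C_0L\rceil$ for a large constant $C_0$, and $G_i$ is a $B\times m_0$ matrix with $N(0,1)$ entries. All entries are independent. Thus every subject has its own directions, drawn from a shared subspace of logarithmic dimension. Put $X_i=\Pi U_i$ and $x=\Pi U_0$. We never see $X_i$, but we can compute $G_i(X_i-a)$ for any $a\in\R^{m_0}$.

\subsection{Candidate weights}

The estimator is a weighted average of responses. Consider a subject with $X_i=u$ and $G_i=G$, and put $Z=G(u-x)$. A distant subject can have a small $Z$ by chance. We use signed weights so that these chance matches cancel.

\emph{Type I.} Let $\chi$ be a smooth probability density on $\R^B$ supported in $1\le\|\omega\|\le2$, and let $K(z)=\int\cos(\omega^\top z)\chi(\omega)\,d\omega$. Then $K$ is a Schwartz function and $|K|\le1$. Since $E\cos(\omega^\top Gu)=e^{-\|\omega\|^2\|u\|^2/2}$ and $Gu\sim N(0,\|u\|^2I_B)$,
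\begin{equation}\label{K}
e^{-2\|u\|^2}\le EK(Gu)\le e^{-\|u\|^2/2},\qquad E|K(Gu)|\le C\min(1,\|u\|^{-B}).
\end{equation}
A type I weight is $w=K(Z/\ell)$ with $\ell>0$. This borrows from random Fourier features \cite{RR} and from filtered back-projection \cite{Natterer}.

\emph{Type II.} These weights pool several small neighbourhoods near $x$. Their parameters are offsets $y_1,\dots,y_N\in\R^{m_0}$, scales $\rho,H>0$ and a number $\tau\in(0,1/2]$. For each subject, simulate an independent copy $\tilde G$ of $G$ and put
\[
G'=(1-\tau^2)G+\tau\sqrt{1-\tau^2}\,\tilde G,\qquad G''=G-G'.
\]
Then $G'$ and $G''$ are independent Gaussian matrices with entry variances $1-\tau^2$ and $\tau^2$. Fix a real Schwartz function $\varphi$ on $\R^B$ whose Fourier transform equals $1$ on the unit ball, and let $\varphi_H=H^{-B}\varphi(\cdot/H)$. The weight is
\begin{equation}\label{typeII}
w=(1_\Omega-1_\Omega*\varphi_H)(Z),\qquad \Omega=\bigcup_{j=1}^N\Ball(G'y_j,\rho)\subset\R^B .
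\end{equation}
The first term selects subjects compatible with one of the points $x+y_j$. The second subtracts the local background.

For either type, let $k_w(u)=E(w\mid X_i=u)$ and $v_w(u)=E(w^2\mid X_i=u)$. For a probability measure $\nu$ on $\Ball(0,4)\subset\R^{m_0}$, define
\begin{equation}\label{err}
\err(w,\nu)=\frac{\int|k_w(u)|\,(\|u-x\|+\delta)^s\,d\nu(u)+\left(n^{-1}\int v_w\,d\nu\right)^{1/2}}{\int k_w\,d\nu},
\end{equation}
with the value $\infty$ if the denominator is not positive.

\subsection{Weight optimization}

Split the sample into halves. Let $\hat p(a,\ell)$ and $\hat q(a,\ell)$ be the averages over the first half of $K\{G_i(X_i-a)/\ell\}$ and of its absolute value. Put $p_\nu(a,\ell)=\int EK\{G(u-a)/\ell\}\,d\nu(u)$. Let $\mathcal M$ be the set of probability measures $\nu$ on $\Ball(0,4)$ such that
\[
|\hat p(a,\ell)-p_\nu(a,\ell)|\le\{L^3\hat q(a,\ell)/n\}^{1/2}+L^3/n\quad\text{for all }\|a\|\le4,\ \delta\le\ell\le n .
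\]
In the spirit of minimax linear estimation \cite{Donoho}, choose a weight $\hat w$ that minimizes $\sup_{\nu\in\mathcal M}\err(w,\nu)$ to within $1/n$. The functions $k_w$ and $v_w$ are jointly continuous in $u$ and the parameters, so it is enough to search over rational parameters. The estimator is
\begin{equation}\label{est}
\hat f=\frac{\sum_{i>n/2}\hat w_iY_i}{\sum_{i>n/2}\hat w_i},\quad\text{truncated to }[-1,1].
\end{equation}
We set $\hat f=0$ if $\mathcal M$ is empty or the denominator vanishes.

\section{Asymptotic properties}

Fix $s\in(0,1]$, $D\ge2s$, $A\ge1$ and an integer $B\ge1$. Our assumptions are as follows.

\medskip
\noindent(A1) The pairs $(U_i,Y_i)$ are i.i.d., $|Y|\le1$, and $U$ takes values in a subset $\mathcal U$ of the unit ball.\\
(A2) $|f(u)-f(u')|\le\|u-u'\|^s$ for $u,u'\in\mathcal U$.\\
(A3) For every $t\in[n^{-1/D},1]$, the set $\mathcal U$ is covered by at most $At^{-D}$ sets of diameter at most $t$.\\
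(A4) The design is generated independently of the data, from a law that does not depend on the law of $(U,Y)$.
\medskip

No density, manifold structure or homoscedasticity is required. Assumption (A3) is a box dimension bound. It is imposed only above the scale $n^{-1/D}$, below which any $n$ points satisfy it. Assumption (A4) allows arbitrary dependence among the $V_i$. It includes every mechanism that is missing completely at random and leaves at most $B$ observed covariates per subject.

Constants $C,c>0$ depend only on $(s,D,A,B)$, and on $\epsilon$ where it appears. They never depend on $m$. All statements are for $n$ larger than such a constant. Lemmas 1--3 assume (A1)--(A3) and concern the design (\ref{design}).

\begin{lemma}\label{lem:JL}
With probability at least $1-2n^{-3}$ over $\Pi$, there is a set $\mathcal U'\subset\mathcal U$ of probability at least $1-n^{-3}$ with the following properties. Its image $\Pi\mathcal U'$ lies in $\Ball(0,4)$ and is covered by $Ct^{-D}$ sets of diameter at most $t$, for every $t\in[10\delta,1]$. Moreover, $|f(u)-f(u')|\le10(\|\Pi u-\Pi u'\|+\delta)^s$ on $\mathcal U'$.
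\end{lemma}

In the next two lemmas we fix such a $\Pi$, draw all subjects conditionally on $U\in\mathcal U'$, and write $\mu$ for the law of $X_i$.

\begin{lemma}\label{lem:conf}
Let $q(a,\ell)=\int\min(1,\ell/\|u-a\|)^B\,d\mu(u)$. With probability at least $1-n^{-2}$, we have $\mu\in\mathcal M$, and every $\nu\in\mathcal M$ satisfies
\begin{equation}\label{transfer}
|p_\nu(a,\ell)-p_\mu(a,\ell)|\le C\{L^3q(a,\ell)/n\}^{1/2}+CL^3/n\qquad(\|a\|\le4,\ \delta\le\ell\le n).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:oracle}
Let $0<\epsilon<\min\{1/3,B/(2D)\}$, $r_0=n^{-(1-3\epsilon)/\Lambda}$ and $r_0\le r\le1$. On the event of Lemma \ref{lem:conf}, for all $x$ outside a set of $\mu$-measure at most $C(r_0/r)^{\Lambda/2}$, some weight $w$ satisfies $\sup_{\nu\in\mathcal M}\err(w,\nu)\le L^Cr^s$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), for every $m$ and every $\epsilon>0$, the design (\ref{design}) and the estimator (\ref{est}) satisfy
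\[
\mathrm{PE}\le Cn^{-2s/\Lambda+\epsilon}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge C\log n$. For every design satisfying (A4) and every estimator, there is a law satisfying (A1)--(A3) for which
\[
\mathrm{PE}\ge n^{-2s/\Lambda}(\log n)^{-C}.
\]
If $B\ge B^*$, this bound holds even with complete data.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} give the minimax exponent. Since $\Lambda>D+2s$ exactly when $B<B^*$, they also give the threshold for matching complete data. For comparison, we record a lower bound for common designs. It applies in particular to the projective resampling imputation of \cite{Zhan}, with any kernel and bandwidth.

\begin{proposition}\label{prop:common}
Let $m\ge C\log n$, and consider common designs satisfying (A4). If $B>D$, the worst-case $\mathrm{PE}$ of every estimator under (A1)--(A3) is at least $cn^{-2s/(2s+D_B)}$, where $D_B=BD/(B-D)$, and $2s+D_B>\Lambda$. If $B\le D$, no rate $n^{-a}$ with $a>0$ is attainable.
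\end{proposition}

\begin{remark}
The four regimes have an informal explanation. A ball of radius $h$ has mass about $h^D$, and a subject at distance $r$ appears to fall in it with probability about $(h/r)^B$. To reach accuracy $r^s$, one needs the equivalent of $r^{-2s}$ clean responses from within distance $r$ of $x$. If $B\le D$, small balls do not help. If $D<B<2D$, one should pool about $r^{-2s}$ balls, each barely detectable. If $2D<B<B^*$, the balls that are easiest to detect hold only a few subjects. Once they can be detected the response noise is harmless, which is why $\Lambda$ does not involve $s$. If $B\ge B^*$, only the response noise matters.
\end{remark}

\section{Conclusions}

We have determined the best exponent for H\"older regression from $B$ non-adaptive linear measurements per subject, for $s\le1$ and $D\ge2s$. Projective resampling can remove the dependence on the number of covariates. Under (A1)--(A3), it does so optimally when the directions are individual-specific and chance matches are cancelled by signed weights.

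Several questions remain. Our bounds differ by a factor $n^{o(1)}$, and we do not know a polynomial-time algorithm for the weight optimization. Theorem \ref{thm:upper} covers supports that satisfy the covering bound at all scales. The proof of Theorem \ref{thm:lower}, however, uses the freedom that (A3) leaves below $n^{-1/D}$, and we do not claim it for that smaller class. The lower bound applies to missing coordinates, whereas the upper bound needs measurements that mix the coordinates. Smoothness above one and sequentially chosen directions are not treated.

\appendix
\section*{Supporting information}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

Throughout, $\phi_\sigma$ is the $N(0,\sigma^2I_B)$ density. We use the chi-squared bound that $\xi\sim N(0,I_d/d)$ satisfies $3/4\le\|\xi\|\le2$ with probability at least $1-2e^{-cd}$.

\subsection{Proofs of Lemmas \ref{lem:JL} and \ref{lem:conf}}

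\begin{proof}[Proof of Lemma \ref{lem:JL}]
Partition $\mathcal U$ into at most $An$ sets of diameter at most $\delta$. Choose one point in each set, and let $u^*$ be the point chosen in the set containing $u$. For large $C_0$, with probability at least $1-n^{-3}$, the map $\Pi$ changes the norms of these points and of their differences by a factor of at most $2$.

Let $\mathcal U'=\{u\in\mathcal U:\|\Pi(u-u^*)\|\le2\delta\}$. Each $u$ is excluded with probability at most $n^{-6}$. By Markov's inequality, $\mathcal U'$ has probability at least $1-n^{-3}$, except for a set of $\Pi$ of probability at most $n^{-3}$. For $u,u'\in\mathcal U'$ we have $\|\Pi u\|\le4$ and
\[
\|\Pi u-\Pi u'\|\le2\|u-u'\|+8\delta,\qquad \|u-u'\|\le2\|\Pi u-\Pi u'\|+10\delta .
\]
Now apply (A3) at scale $t/10$, and (A2).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix $(a,\ell)$ and let $\bar q=E\hat q(a,\ell)$. By (\ref{K}), $\bar q\le Cq(a,\ell)$. The summands of $\hat p$ and $\hat q$ are bounded by $1$ and have second moment at most $\bar q$. A net of $\Ball(0,4)\times[\delta,n]$ with polynomially small mesh has $e^{O(L^2)}$ points. Bernstein's inequality and a union bound give
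\[
|\hat p-p_\mu|+|\hat q-\bar q|\le C(L^2\bar q/n)^{1/2}+CL^2/n
\]
on the net, with probability at least $1-n^{-3}$. With the same probability, $\max_i\|G_i\|\le n$. Then $\hat p,\hat q,p_\mu,\bar q$ are all $n^C$-Lipschitz, so the bound extends to every $(a,\ell)$. It implies $\bar q\le2\hat q+CL^2/n$, which gives $\mu\in\mathcal M$. It also implies $\hat q\le2\bar q+CL^2/n$, which gives (\ref{transfer}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:oracle}}

Put
\[
\eta=(r_0/r)^{\Lambda/2},\qquad \alpha=B-\epsilon D,\qquad Q=L^{(2B+1)/(\epsilon D)},\qquad R=4LQr .
\]
Then $n\eta^2r^\Lambda=n^{3\epsilon}$, $B/2\le\alpha<B$ and $r\ge10\delta$. By (\ref{K}), every $\nu$ satisfies
\begin{equation}\label{sandwich}
e^{-2}\nu\{\Ball(a,\ell)\}\le p_\nu(a,\ell)\le\nu\{\Ball(a,L\ell)\}+e^{-L^2/2}.
\end{equation}
We use the following consequence of Lemma \ref{lem:JL}. For any measure $\mu'\le\mu$ and any $t\in[10\delta,1]$,
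\begin{equation}\label{light}
\mu'\big\{a:\mu'\{\Ball(a,t)\}<\eta t^D\big\}\le C\eta .
\end{equation}
Indeed, each of the $Ct^{-D}$ covering sets that contains such a point has $\mu'$-mass below $\eta t^D$.

\medskip\noindent\emph{Step 1: when a type I weight suffices.} Suppose that
\begin{equation}\label{caseI}
\mu\{\Ball(x,3LR)\}\ge L^2n^{-1/2}r^{-s}.
\end{equation}
Take $w=K(Z/\ell)$ with $\ell=3LR$. By (\ref{sandwich}) and (\ref{transfer}) with $q\le1$, every $\nu\in\mathcal M$ has $\int k_w\,d\nu=p_\nu(x,\ell)\ge n^{-1/2}r^{-s}$. Also $v_w\le1$, $k_w\ge0$, and $k_w\le e^{-L^2/2}$ outside $\Ball(x,L\ell)$. Hence $\err(w,\nu)\le L^Cr^s$.

If $B\le D$, then $\eta r^D=n^{(3\epsilon-1)/2}r^{-s}$. By (\ref{light}) with $t=r$, condition (\ref{caseI}) holds outside a set of measure $C\eta$, and the lemma follows. From now on, $B>D$ and (\ref{caseI}) fails.

\medskip\noindent\emph{Step 2: choice of centres.} Define $h_*$ by $h_*^D=r^{D+2s}$ if $B\le2D$, and by $h_*^D=r^\Lambda$ if $B>2D$. Let $\Gamma=\min(1,h_*^{D-B}r^B)$. In the first case $h_*^{D-B}r^B=r^{\Lambda-D-2s}\le1$. In the second case $\Gamma=1$, because $\Lambda\ge BD/(B-D)$. In both cases,
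\begin{equation}\label{algebra}
10\delta\le h_*\le r,\qquad h_*^D\Gamma=r^\Lambda,\qquad r^D\Gamma\ge r^{\Lambda-2s},\qquad (h_*/r)^{\epsilon D}\ge n^{-\epsilon}.
\end{equation}

Call a point $a\in\Ball(0,4)$ \emph{heavy} if $\mu\{\Ball(a,h_*)\}\ge\eta h_*^D$. Apply (\ref{light}) to $\mu$ with $t=h_*$, and then to the restriction of $\mu$ to the heavy points with $t=r$. For $x$ outside a set of measure $C\eta$, the heavy points of $\Ball(x,r)$ have mass at least $\eta r^D$. Fix such an $x$.

For heavy $a\in\Ball(x,r)$, let $h(a)$ maximize $\mu\{\Ball(a,h)\}/h^\alpha$ over $h\in\{2^jh_*:j\ge0\}$ with $h\le2LR$. We claim that $h(a)\le r$. Otherwise
\[
\mu\{\Ball(x,3LR)\}\ge\eta h_*^D(r/h_*)^\alpha\ge\eta n^{-\epsilon}h_*^{D-B}r^B .
\]
The quantity $h_*^{D-B}r^B$ is at least $\Gamma$ and at least $r^D$. So the square of the right side is at least $\eta^2n^{-2\epsilon}r^D\Gamma\ge n^{\epsilon-1}r^{-2s}$. This implies (\ref{caseI}), a contradiction.

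There are $O(L)$ possible values of $h(a)$, and $O(L)$ dyadic ranges for $\mu\{\Ball(a,h(a))\}\in[n^{-2},1]$. Hence there exist $h\in[h_*,r]$, a number $\beta\ge\frac12\eta h_*^D(h/h_*)^\alpha$, and a set $F$ of heavy points in $\Ball(x,r)$ with $\mu(F)\ge c\eta r^D/L^2$, such that for $a\in F$,
\begin{equation}\label{growth}
\mu\{\Ball(a,h)\}\ge\beta,\qquad \mu\{\Ball(a,\ell)\}\le C\beta(\ell/h)^\alpha\quad(h\le\ell\le LR).
\end{equation}
Let $a_1,\dots,a_N$ be a maximal $3Lh$-separated subset of $F$. The balls $\Ball(a_j,3Lh)$ cover $F$, so $N\beta\ge L^{-C}\eta r^D$. Put $\Gamma'=\min\{1,\beta(r/h)^B\}$. By (\ref{algebra}), $\Gamma'\ge\frac12\eta n^{-\epsilon}\Gamma$, and therefore
\begin{equation}\label{snr}
n\beta\Gamma'\ge\tfrac14n^{2\epsilon},\qquad nN\beta\Gamma'\ge L^{-C}n^{2\epsilon}r^{-2s}.
\end{equation}

\medskip\noindent\emph{Step 3: passage from $\mu$ to $\nu\in\mathcal M$.} Let $a\in F$ and $h\le\ell\le R$. Summing (\ref{growth}) over dyadic shells and using $\alpha<B$, we get $p_\mu(a,\ell)\le C\beta(\ell/h)^\alpha$ and
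\[
q(a,\ell)\le C\beta(\ell/h)^\alpha+(\ell/r)^B\le C(\ell/h)^B\beta/\Gamma' .
\]
By (\ref{snr}) and $\alpha\ge B/2$, the right side of (\ref{transfer}) is $o(1)\beta(\ell/h)^\alpha$. With (\ref{sandwich}), this shows that every $\nu\in\mathcal M$ satisfies
\begin{equation}\label{nugrowth}
\nu\{\Ball(a_j,Lh)\}\ge\beta/10,\qquad \nu\{\Ball(a_j,\ell)\}\le C\beta(\ell/h)^\alpha\quad(h\le\ell\le R).
\end{equation}
Another sum over shells gives, for $h\le t\le R$,
\begin{equation}\label{potential}
\int_{\Ball(a_j,R)}\frac{h^B}{\max(t,\|u-a_j\|)^B}\,d\nu(u)\le C\beta(h/t)^{\epsilon D}.
\end{equation}

\medskip\noindent\emph{Step 4: the type II weight.} Take (\ref{typeII}) with
\[
y_j=a_j-x,\qquad\rho=L^2h,\qquad H=Qh,\qquad\tau=h/(2r).
\]
Let $k^+(u)=P(Z\in\Omega)$ and $k^-(u)=E(1_\Omega*|\varphi_H|)(Z)$. Then $|k_w-k^+|\le k^-$. Since $|w|\le1+\|\varphi\|_1$, we also have $v_w\le C(k^++k^-)$. The vector
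\[
Z-G'y_j=G'(u-a_j)+G''(u-x)
\]
is $N(0,\varsigma_j^2I_B)$, where $\frac12\|u-a_j\|\le\varsigma_j\le\|u-a_j\|+\tau\|u-x\|$. Bounding $1_\Omega$ by the sum of the indicators of its balls, we obtain
\begin{equation}\label{kpm}
k^+(u)\le\sum_j\frac{C\rho^B}{\max(h,\|u-a_j\|)^B},\qquad k^-(u)\le\sum_j\frac{C\rho^B}{\max(H,\|u-a_j\|)^B}.
\end{equation}

Let $W=\Ball(x,R/2)$. It contains the disjoint balls $\Ball(a_j,Lh)$ and is contained in each $\Ball(a_j,R)$. On $\Ball(a_j,Lh)$ we have $\varsigma_j\le2Lh$, so $k^+\ge1/2$ there. By (\ref{nugrowth})--(\ref{kpm}),
\[
\int_Wk^+d\nu\ge\frac{N\beta}{20},\qquad \int_Wk^-d\nu\le CN\beta L^{2B}Q^{-\epsilon D}=\frac{CN\beta}{L},
\]
\[
\int v_w\,d\nu\le CNL^{2B}\{\beta+(h/r)^B\}\le CL^{2B}N\beta/\Gamma' .
\]

It remains to treat $u\notin W$. Put $\varsigma=\tau\|u-x\|\ge LH$. Given $G'$, the set $\Omega$ is fixed and $Z\sim N(G'(u-x),\varsigma^2I_B)$. The volume of $\Omega$ is at most $CN\rho^B$, and the Fourier transform of $\phi_\varsigma-\phi_\varsigma*\varphi_H$ vanishes for $\|\omega\|\le1/H$. Hence
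\[
|k_w(u)|\le CN\rho^B\|\phi_\varsigma-\phi_\varsigma*\varphi_H\|_\infty\le CN\rho^B\int_{\|\omega\|\ge1/H}e^{-\varsigma^2\|\omega\|^2/2}d\omega\le Ne^{-L^2/5},
\]
which is $o(N\beta r^s)$.

It follows that $\int k_w\,d\nu\ge\frac12\int_Wk^+d\nu$ and $\int_W|k_w|\,d\nu\le2\int_Wk^+d\nu$. Substituting in (\ref{err}) and using (\ref{snr}),
\[
\err(w,\nu)\le CR^s+CL^B(nN\beta\Gamma')^{-1/2}\le L^Cr^s .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume that $\epsilon$ is as small as Lemma \ref{lem:oracle} requires. The conditioning in Lemma \ref{lem:JL} and the exceptional event in Lemma \ref{lem:conf} contribute $O(n^{-2})$ to $\mathrm{PE}$.

Condition on $\Pi$, $U_0$ and the first half of the sample. The pairs $(\hat w_i,Y_i)$, $i>n/2$, are then i.i.d. Write $\bar k=\int k_{\hat w}\,d\mu$ and $\bar v=\int v_{\hat w}\,d\mu$, and suppose that $\bar k>0$. The Gaussian matrices are independent of $(U_i,Y_i)$, so
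\[
\big|E\,\hat w_i\{Y_i-f(U_0)\}\big|\le10\int|k_{\hat w}(u)|(\|u-x\|+\delta)^s\,d\mu(u),\qquad E\,\hat w_i^2\{Y_i-f(U_0)\}^2\le4\bar v .
\]
By Chebyshev's inequality, the average of the $\hat w_i$ is below $\bar k/2$ with probability at most $C\bar v/(n\bar k^2)$. Otherwise, $|\hat f-f(U_0)|$ is at most $2/\bar k$ times the absolute value of the average of $\hat w_i\{Y_i-f(U_0)\}$. So the conditional mean squared error is at most $C\min\{1,\err(\hat w,\mu)^2\}$. This bound is trivial if $\bar k\le0$.

Since $\mu\in\mathcal M$, we have $\err(\hat w,\mu)\le\inf_w\sup_{\nu\in\mathcal M}\err(w,\nu)+1/n$. Apply Lemma \ref{lem:oracle} for the $O(L)$ values $r=2^jr_0\le1$. This gives
\[
\mathrm{PE}\le L^Cr_0^{2s}\Big(1+\sum_j2^{2sj-\Lambda j/2}\Big)+Cn^{-2}\le L^Cr_0^{2s},
\]
because $\Lambda\ge D+2s\ge4s$. Finally, $r_0^{2s}\le n^{-2s/\Lambda+3\epsilon/2}$ and $\epsilon$ is arbitrary.\qed

\subsection{Random forests of points}

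The lower bounds use a branching random walk. Put $\sigma_j=2^{-j/D}$. A \emph{node of level $j$} is a binary word $v$ of length $j$, and $v|j'$ is its prefix of length $j'$. A \emph{forest with root level $j_*$ and leaf level $J$} attaches an independent $\xi_v\sim N(0,I_m/m)$ to each node with level in $[j_*,J]$. It places the node $v$ at
\[
x_v=\sum_{j=j_*}^{|v|}\sigma_j\xi_{v|j}.
\]
Each leaf $v$ carries the measure $2^{-J}N(x_v,\sigma_J^2I_m/m)$. The next lemma is the argument of Khasminskii (1959)\cite{Khas}, applied to a tree.

\begin{lemma}\label{lem:tree}
Fix a node of level $g\ge j_*$, a level $l\in[g,J]$ and a function $\Psi\ge0$ on $\R^m$. Let $S=2^{-l}\sum_v\Psi(x_v)$, the sum being over the descendants of this node at level $l$. Suppose that $\sup\Psi\le M_l$ and $\sup_yE\Psi(y+\sigma_j\xi)\le M_j$ for $g\le j<l$, where $\xi\sim N(0,I_m/m)$. If $\kappa\ge2\sum_{j=g}^l2^{-j}M_j$, then
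\[
ES^2\le2\kappa\,ES,\qquad Ee^{S/(2\kappa)}\le2 .
\]
Both bounds also hold conditionally on the increments along the path from the root to the lexicographically first of these descendants.
\end{lemma}

\begin{proof}
Order the descendants lexicographically and put $S_v=2^{-l}\Psi(x_v)$. Let $\mathcal F_v$ be generated by the increments on the paths to all $v'\le v$. At most $2^{l-j}$ words $v'>v$ first differ from $v$ in digit $j$, and for these words $\xi_{v'|j}$ is independent of $\mathcal F_v$. Hence $E(\sum_{v'\ge v}S_{v'}\mid\mathcal F_v)\le\kappa$. Now
\[
S^p\le p!\sum_{v_1\le\dots\le v_p}S_{v_1}\cdots S_{v_p}.
\]
Successive conditioning gives $ES^p\le p!\,\kappa^{p-1}ES\le p!\,\kappa^p$, also conditionally on the first $\mathcal F_v$. Both claims follow.
\end{proof}

Our priors do not depend on the design. By (A4), it is therefore enough to bound the Bayes risk uniformly over deterministic designs. Enlarging the row spaces if necessary, we may assume that $V_iV_i^\top=mI_B$. Then $V_i\xi_v\sim N(0,I_B)$.

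Let $2^J\le2n$. Call an event \emph{overwhelming} if its complement has probability smaller than every power of $1/n$. It is overwhelming that $\|V_i\xi_v\|\le L$ for all $i$ and $v$. We claim it is also overwhelming that
\begin{equation}\label{frostman}
\sup_z\,2^{-l}\sum_v\phi_{\sigma_j}(z-V_ix_v)\le L^4\max(\sigma_g^{D-B},\sigma_j^{D-B})
\end{equation}
for all $i$, all $j_*\le g\le j\le l\le J$, and all nodes of level $g$. The sum is again over the descendants at level $l$.

To see this, fix $z$ and apply Lemma \ref{lem:tree} with $M_{j'}=\max(\sigma_j,\sigma_{j'})^{-B}$. We may take $\kappa=CL\max(\sigma_g^{D-B},\sigma_j^{D-B})$. The sum therefore exceeds half the stated bound with probability at most $2e^{-cL^3}$. It is $n^C$-Lipschitz in $z$, and its maximum is attained in the convex hull of the points $V_ix_v$, which lies in $\Ball(0,CL)$. A union bound over a net of polynomial size proves (\ref{frostman}).

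\subsection{Proof of Theorem \ref{thm:lower}}

All responses below take values in $\{-1,1\}$.

First let $B\ge B^*$. Take $N\asymp n^{D/(D+2s)}$ and $r=N^{-1/D}$. Since $m\ge C\log n$, there are $N$ points in $\Ball(0,2c_0r)$ at mutual distances at least $c_0r$. Let $U$ be uniform on them, and let $f$ take independent fair values $\pm\theta$ there, with $\theta=cr^s$. For small $c_0$ and $c$, assumptions (A1)--(A3) hold. With complete data, the Kullback--Leibler divergence between two laws differing in one value is at most $Cn\theta^2/N\le1/2$. So the sign of $f(U_0)$ is missed with probability at least $1/4$, and $\mathrm{PE}\ge cn^{-2s/(D+2s)}$.

From now on $B<B^*$, so that $\Lambda>D+2s$.

\medskip\noindent\emph{Step 1: the prior.} Let $C_1$ be a large constant. Choose levels $j_0<j_1<j_2<J$ such that $n\le2^J<2n$ and
\[
r:=\sigma_{j_1}\asymp n^{-1/\Lambda}L^{-C_1},\qquad\sigma_{j_0}\asymp L^2r,\qquad h:=\sigma_{j_2}\asymp r^{1+2s/D}.
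\]
The inequality $j_2<J$ holds because $\Lambda>D+2s$. Define
\[
\lambda=nr^Dh^D\quad(B\le D),\qquad\lambda=nr^B\max(h^{2D-B},\sigma_J^{2D-B})\quad(B>D).
\]
By (\ref{Lambda}), $\lambda\asymp nr^\Lambda$ if $B\le2D$, and $\lambda\asymp(nr^\Lambda)^{(B-D)/D}$ if $B>2D$. In all cases
\begin{equation}\label{lambda}
\lambda\le CL^{-C_1\Lambda}.
\end{equation}
Below, the exponents in powers $L^{\pm C}$ do not depend on $C_1$.

Take two independent forests with leaf level $J$: a \emph{background} with root level $j_0$, and a \emph{signal} with root level $j_1$. In the signal, call the subtrees at level $j_1$ \emph{clusters} and those at level $j_2$ \emph{cells}. A cluster has $2^{j_2-j_1}\asymp r^{-2s}$ cells. Using independent fair coins, give each cluster a value $\vartheta\in\{\theta,-\theta\}$, where $\theta=cr^s$, and give each cell $o$ an indicator $\zeta_o\in\{0,1\}$.

Let $\bar\mu$ be the sum of the leaf measures of the background and of the cells with $\zeta_o=1$. Its mass lies in $[1,2]$. The law of $U$ is $\bar\mu$, normalized. The response has mean $0$ in the background and mean $\vartheta$ in a cluster.

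We check that this model can be brought into our class. Since $m\ge C\log n$, with probability $1-o(1)$ all $\|\xi_v\|\le2$, and each signal leaf is at distance at least $r$ from all leaves outside its cluster, in both forests. Truncate each leaf measure to $\Ball(x_v,2\sigma_J)$. This changes the law of the $n+1$ records by $o(1)$ in total variation. For each $j\le J$, the support is now covered by $2^{j+1}$ sets of diameter $C\sigma_j$. Since $\sigma_J=o(r)$, points with different regression values are at least $r/2$ apart. After multiplying $U$ by a small constant, which does not affect the information, (A1)--(A3) hold if $c$ is small.

It therefore suffices to prove the following in the untruncated model: with probability at least $1/8-o(1)$, the point $U_0$ comes from a cluster whose value satisfies $\vartheta\hat f\le0$. This gives $\mathrm{PE}\ge c\theta^2$, as required.

A signal leaf in the cell $o$ produces $U_0$ with probability at least $\zeta_o2^{-J}/2$. By the symmetry of the prior, the probability in question is at least one quarter of the error probability in the following problem. A fixed cell $o_*$ has $\zeta_{o_*}=1$, the point $U_0$ is drawn from its first leaf, and everything else follows the prior. The task is to guess the value $\vartheta$ of the cluster containing $o_*$, which we call the \emph{target}. We show that the laws of the data under $\vartheta=\pm\theta$ are $o(1)$ apart in total variation.

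\medskip\noindent\emph{Step 2: a more informative experiment.} Replace record $i$ by a Poisson process on $\R^B\times\{-1,1\}$. Its intensity is $2L$ times the image of $\bar\mu$ under $V_i$, with responses attached. With probability at least $1-1/n$ all $n$ processes are nonempty, and a uniformly chosen point from each reproduces the original records.

Also reveal the collection $\mathcal G$ consisting of $U_0$, the background forest, and all other clusters with their values and indicators. In the target, include in $\mathcal G$ the increments on the path from the root to the first leaf of every cell. The law of $\mathcal G$ does not depend on $\vartheta$. Given $\mathcal G$, the hidden increments and indicators of different target cells are independent.

\medskip\noindent\emph{Step 3: the background covers the target.} The image of the background under $V_i$ has density $b_i(z)=2^{-J}\sum_v\phi_{\sigma_J}(z-V_ix_v)$. This is a sum of independent nonnegative terms $S_t$, one for each tree. Its mean is a centred Gaussian density of scale comparable to $\sigma_{j_0}$, so $Eb_i(z)\ge c(L^2r)^{-B}$ for $\|z\|\le L^2r$.

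For independent nonnegative variables, the inequality of Maurer (2003)\cite{Maurer} states that
\[
P\Big(\sum_tS_t\le\tfrac12\sum_tES_t\Big)\le\exp\Big\{-\frac{(\sum_tES_t)^2}{8\sum_tES_t^2}\Big\}.
\]
By Lemma \ref{lem:tree}, $ES_t^2\le2\kappa_0ES_t$ with $\kappa_0=CL\max(\sigma_{j_0}^{D-B},\sigma_J^{D-B})$. The bound is thus at most $\exp\{-Eb_i(z)/(16\kappa_0)\}$.

If $B\le D$, then $\kappa_0(L^2r)^B$ is polynomially small. If $B>D$, it is at most $L^C\lambda$, because $n\sigma_J^D\asymp1$. For large $C_1$, therefore, $Eb_i(z)/\kappa_0\ge L^2$. A net argument as for (\ref{frostman}) shows that it is overwhelming that
\[
b_i(z)\ge c(L^2r)^{-B}\qquad\text{for all }i\text{ and all }\|z\|\le L^2r .
\]

For each target cell $o$, let $O_{io}=\Ball(V_ix_o,L^2h)$. With overwhelming probability these balls lie in $\Ball(0,L^2r)$. By (\ref{frostman}) with $g=j_1$ and $j=l=j_2$, for each $i$ no point lies in more than $L^C\max\{1,(r/h)^{D-B}\}$ of them. Hence, on a $\mathcal G$-measurable event of probability $1-o(1)$,
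\begin{equation}\label{share}
\gamma\sum_o1_{O_{io}}\le b_i\quad\text{for all }i,\qquad\text{where }\gamma=L^{-C}r^{-B}\min\{1,(h/r)^{D-B}\}.
\end{equation}
Each cell can thus be given its own share of the background.

\medskip\noindent\emph{Step 4: separation of the cells.} The image of the cell $o$ under $V_i$ has density $g_{io}=2^{-J}\sum_{v\in o}\phi_{\sigma_J}(\cdot-V_ix_v)$, summed over its leaves. Call $o$ \emph{regular} if
\[
\sup(g_{io}*\phi_{\sigma_j})\le F_j:=L^4\max(h^{D-B},\sigma_j^{D-B})\qquad\text{for all }i\text{ and }j_2\le j\le J .
\]
By (\ref{frostman}), it is overwhelming that all cells are regular. Replace $g_{io}$ by $\tilde g_{io}=g_{io}1_{O_{io}}1\{o\text{ is regular}\}$. A point of the cell differs from $V_ix_o$ by a Gaussian vector of scale at most $Ch$. So the expected total number of Poisson points removed is $o(1)$, and the replacement costs $o(1)$ in total variation.

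Fix $\mathcal G$ satisfying (\ref{share}). Process $i$ is a superposition of one Poisson process for each target cell $o$, with intensity
\[
L\{\gamma1_{O_{io}}(z)+\zeta_o\,\tilde g_{io}(z)(1+\vartheta y)\},
\]
and a remainder whose intensity is determined by $\mathcal G$. Reveal this decomposition. The remainder carries no information. Given $\vartheta$, the data attached to different cells are independent.

\medskip\noindent\emph{Step 5: one cell.} We use the second moment method for mixtures \cite{IS}. Let $P_0$ be the law of the $n$ processes of the cell $o$ when $\zeta_o=0$. Let $P_\pm$ be their law when $\zeta_o=1$ and $\vartheta=\pm\theta$, averaged over the hidden increments, and put $\ell_\pm=dP_\pm/dP_0$.

Under a Poisson law with intensity $a_0$, the product of the likelihood ratios of the intensities $a_0+a_1$ and $a_0+a_2$ has mean $\exp(\int a_1a_2/a_0)$. Let a prime denote a conditionally independent copy of the hidden increments, and put
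\[
T=\frac{2L}{\gamma}\sum_{i=1}^n\int\tilde g_{io}\,\tilde g'_{io}\,dz .
\]
Summing over $y=\pm1$ gives
\[
E_0(\ell_+-\ell_-)^2=2E\{e^{(1+\theta^2)T}-e^{(1-\theta^2)T}\}\le4\theta^2E(Te^{2T}).
\]

Condition on the primed copy. If it is not regular, then $T=0$. If it is regular, then $T\le2^{-J}\sum_{v\in o}\Psi(x_v)$, where
\[
\Psi(u)=\frac{2L}{\gamma}\sum_{i=1}^n(g'_{io}*\phi_{\sigma_J})(V_iu).
\]
The conditional form of Lemma \ref{lem:tree} applies with $M_j=2nLF_j/\gamma$. This uses only the law of each $V_i\xi$ separately, so no relation between the $V_i$ is needed. By (\ref{share}) and the definition of $\lambda$,
\[
2\sum_{j=j_2}^J2^{-j}M_j=\frac{4nL^5}{\gamma}\sum_{j=j_2}^J\sigma_j^D\max(h^{D-B},\sigma_j^{D-B})\le L^C\lambda=:\kappa .
\]
By (\ref{lambda}), $\kappa=o(1)$ when $C_1$ is large. For $\kappa\le1/8$ we have $Te^{2T}\le4\kappa e^{T/(2\kappa)}$. Hence
\begin{equation}\label{onecell}
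E_0(\ell_+-\ell_-)^2\le32\,\theta^2\kappa .
\end{equation}

\medskip\noindent\emph{Step 6: all cells.} For the cell $o_*$ the two laws are $P_\pm$. By (\ref{onecell}), they are $o(1)$ apart in total variation. For any other cell the two laws are $(P_0+P_\pm)/2$. Both dominate $P_0/2$, so their chi-squared divergence is at most $16\theta^2\kappa$. There are $O(\theta^{-2})$ such cells, so their total Kullback--Leibler divergence is $O(\kappa)=o(1)$. Pinsker's inequality now gives the total variation bound required in Step 1.\qed

\subsection{Proof of Proposition \ref{prop:common}}

Let $V$ be the common matrix, and first let $B>D$. Choose $N=2^J\asymp n^{D_B/(2s+D_B)}$, and a level $j_*<J$ with $r=\sigma_{j_*}\asymp c_1N^{-1/D_B}$, where $c_1$ is small. Let $\nu_+$ and $\nu_-$ be the measures carried by two independent forests with these levels.

Draw independent fair signs $e_1,\dots,e_N$ and points $W_t\sim\nu_{e_t}$. Let $U$ be uniform on these $N$ points, let $Y\in\{-1,1\}$, and put $f(W_t)=e_t\theta$ with $\theta=cr^s$. As in Step 1 above, (A1)--(A3) hold with probability $1-o(1)$ after rescaling by a constant. At scales below $\sigma_J$ we cover the support by its $N$ points.

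By symmetry, suppose that $U_0=W_1$. Reveal all projected increments, all $VW_t$, the index $t$ of every subject, and $e_2,\dots,e_N$. The component of $W_1$ orthogonal to the rows of $V$ is independent of all this, of the responses and of $e_1$. So the information on $e_1$ comes only from $VW_1$ and from the responses at $W_1$. Let $g_\pm$ be the densities of the images of $\nu_\pm$ under $V$. The total variation distance between the cases $e_1=\pm1$ is at most
\[
E\|g_+-g_-\|_1+C\theta(n/N)^{1/2}.
\]

The second term is at most $Cc_1^s$. For the first, $Eg_\pm=\phi_\varsigma$ with $\varsigma\asymp r$. Apply Lemma \ref{lem:tree} to each tree with $M_j=\sigma_j^{-B}$. Since $B>D$, the sum defining $\kappa$ is geometric, and we get $\operatorname{Var}g_\pm(z)\le C\sigma_J^{D-B}\phi_\varsigma(z)$. Therefore
\[
E\|g_\pm-\phi_\varsigma\|_1\le C\sigma_J^{(D-B)/2}\int\phi_\varsigma^{1/2}\le C(\sigma_J^{D-B}r^B)^{1/2}\le Cc_1^{B/2}.
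\]
For small $c_1$ the total variation is at most $1/2$, so $\mathrm{PE}\ge c\theta^2\ge cn^{-2s/(2s+D_B)}$.

If $D<B\le2D$, then $\Lambda<2D+2s\le D_B+2s$. If $B\ge2D$, then $\Lambda=\max(D_B,D+2s)<D_B+2s$. This proves the comparison with $\Lambda$.

Finally let $B\le D$. The lower bound just proved did not use $D\ge2s$, and (A3) for any $D'<B$ implies (A3) for $D$. Apply the bound with $D'$ in place of $D$. Its exponent tends to zero as $D'\uparrow B$.\qed

\end{document}
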